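# Inconsistent Planning: How much does tossing a coin save?

Claude

*Autonomous unpublished manuscript*

## Abstract

A present-biased agent in the model of Kleinberg and Oren can pay exponentially more than the optimum, even if all his mistakes are made between actions that look equally good to him. Dementiev, Fomin, and Ignatiev let the agent break such ties at random and studied how to compute the resulting cost of irrationality. We ask how large this cost typically is.

Let the task graph have $n$ vertices, let the present bias be $\beta$, and suppose that at every step the agent picks a truly optimal action with probability at least $q$. For fixed $\beta,q\in(0,1)$, we prove that the worst-case median cost of irrationality is $\Theta(1)$ if $\beta+q>1$, is $\Theta(n^{1/3})$ if $\beta+q=1$, and is $\exp(\Theta(n/\log n))$ if $\beta+q<1$. The transition takes place in a window of width $n^{-1/3}$. The last bound is also the answer for uniform choice in ties of arbitrary size, provided that an optimal action is always among those that look best. The same three regimes hold on arbitrary task graphs for an agent whose bias is redrawn at every step, is bounded, and is absent with positive probability.

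## 1 Introduction

People give more weight to the effort they must make today than to the effort they must make tomorrow. This *present bias* explains why a task can be postponed again and again while it keeps getting more expensive [1]. Often the person does not even prefer to postpone. He only sees no difference between postponing and working. In such a case it seems sensible to let a coin decide, and the following example suggests that the coin is a complete cure.

**Example.** Alice has to file an expense claim on one of the days $0,\dots,n-2$. Receipts get lost, so filing on day $i$ costs $2^i$. Waiting is free. Alice halves all future costs, and so every day filing now and filing tomorrow look the same to her. If she always waits, she pays $2^{n-2}$ instead of $1$. If she tosses a fair coin every morning, she pays at most $2$ with probability $3/4$.

Does the coin do this well on every task? To make the question precise, we recall the model of Kleinberg and Oren [8] in the randomized form of Dementiev, Fomin, and Ignatiev [4].

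**The model.** An instance is a tuple $M=(G,w,s,t,p,\beta)$, where:

- $G$ is a directed acyclic graph without parallel arcs, with a start $s$ and a target $t$ that is reachable from every vertex.
- $w$ assigns nonnegative costs to the arcs. We write $d(v)$ for the distance from $v$ to $t$ and assume $d(s)>0$.
- $\beta\in(0,1)$ is the present bias. An arc $vu$ is *perceived* if it minimizes $w(vu)+\beta d(u)$ among the arcs leaving $v$.
- $p$ gives, for each $v\neq t$, a probability distribution on the perceived arcs leaving $v$.

The agent walks from $s$ to $t$ according to $p$. The *cost of irrationality* $X_\beta$ is the cost of his path divided by $d(s)$. We allow real costs. For rational $\beta$, our constructions can be scaled to have integer costs, as in [4].

An arc $vu$ is *optimal* if $w(vu)+d(u)=d(v)$. Without some link between optimal and perceived arcs, the coin is useless. If Alice's costs were $1.9^i$, she would never be in doubt and would pay $1.9^{n-2}$. This leads to the following definition.

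**Definition 1.** A model is *$q$-hesitant* if at every vertex $v\ne t$ the agent takes an optimal arc with probability at least $q$.

The running example of [4], its graph with exponentially many costs, and its #P-hard instances are all $\frac12$-hesitant.

**Example cont.** Alice is $\frac12$-hesitant with $\beta=\frac12$. Her cost has mean $n/2$ and standard deviation $\Theta(2^{n/2})$. Thus the budget that [4] derives from Chebyshev's inequality is exponential, although a budget of $2$ gives the same guarantee. The first two moments say little about what she usually pays. We will see that on the worst $\frac12$-hesitant task she usually pays $\Theta(n^{1/3})$ times the optimum.

**Our contribution.** For a real number $\varepsilon$, put $\lambda=\max\{\varepsilon,0\}^3\,n$ and

$$
B(n,\varepsilon)=\begin{cases}\min\{n^{1/3},\,1/|\varepsilon|\},&\varepsilon<0,\\ n^{1/3},&\varepsilon\ge0,\end{cases}
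\qquad
g(n,\varepsilon)=\frac{\lambda}{\ln(2+\lambda)}.
$$

Let $\beta$ and $q$ be bounded away from $0$ and $1$, and let $\varepsilon=1-\beta-q$, which may depend on $n$. Theorems 1 and 2 show that the worst-case median of $X_\beta$ over $q$-hesitant models with at most $n$ vertices is

$$
\Theta\big(B(n,\varepsilon)\big)\cdot e^{\Theta(g(n,\varepsilon))}.
$$

The same holds for every fixed quantile. In particular, the answer is $\Theta(n^{1/3})$ exactly when $|\varepsilon|=O(n^{-1/3})$. For a fair coin, $q=\frac12$, and a fixed bias we obtain:

| | $\beta>\frac12$ | $\beta=\frac12$ | $\beta<\frac12$ |
|---|---|---|---|
| Worst tie-breaking | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ |
| Median with a coin | $\Theta(1)$ | $\Theta(n^{1/3})$ | $e^{\Theta(n/\log n)}$ |

We extend this result in two directions.

- If the agent chooses uniformly among all perceived arcs, $q$ can be as small as about $1/n$. As long as one perceived arc at every vertex is optimal, the worst-case median is still $e^{\Theta(n/\log n)}$ for every fixed $\beta$ (Theorem 3).
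- In the variable-bias model of Gravin et al. [5], the three regimes hold with no assumption on the task graph. Here we require the bias distribution to be bounded and to give positive probability to having no bias (Theorem 4).

**Related Work.** Kleinberg and Oren [8] and Tang et al. [12] bounded the cost of a deterministic agent in terms of excluded minors. Dementiev, Fomin, and Ignatiev [4] showed that tie-breaking can change this cost exponentially. They also proved that the distribution of $X_\beta$ is #P-hard to compute, while its mean and variance are computable in polynomial time. The later papers [2, 3] study algorithms for guiding the agent by modifying the graph.

The closest work is that of Gravin et al. [5], who studied the worst-case *expected* cost under a random bias. They showed that a parameter $z(F)$ of the bias distribution separates exponential from at most linear growth, and that the worst graph has the shape of Alice's task. On that graph, an agent who is sometimes unbiased usually finishes after a few steps, so it is far from the worst graph for the median. Bounds on the mean give only $O(n)$ and $e^{O(n)}$ in our two nontrivial regimes, and we know of no better earlier bounds.

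The exponent $1/3$ has the same origin as in the problem of maximum overhang. Lemma 3 adapts the comparison of spread and second moment due to Paterson, Peres, Thorup, Winkler, and Zwick [10]. Our critical construction has the diffusive proportions of the stacks of Paterson and Zwick [11]. The idea of growing a quantity reliably by risking a small fixed fraction of it is Kelly's [7]. The pricing argument in Section 5 comes from [5, 9].

## 2 Large cost of irrationality with high probability

Throughout, $\kappa\in(0,\frac12]$ and $\tau\in(0,1)$ are fixed. In this section and the next, hidden constants depend only on them.

Let $\beta,q\in[\kappa,1-\kappa]$ and $\varepsilon=1-\beta-q$. We construct a task in which a day of work removes only a small fraction of what remains. Its parameters are an integer $T\ge1$, reals $H\ge2$ and $\theta\in[q,1)$, and a rational $\delta\in(0,\kappa/2]$.

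The vertices are $t$ and the integer pairs $(i,j)$ with $0\le j\le i\le T$ whose *surplus* $j-\theta i$ lies in $[0,H+1]$. The pair $(i,j)$ means that the agent has worked on $j$ of the first $i$ days. There are at most $5TH$ vertices. Put $s=(0,0)$ and

$$
f(i,j)=\big(1+(1/\beta-1)\delta\big)^{i-j}(1-\delta)^j .
$$

If $i=T$ or the surplus exceeds $H$, the only arc from $(i,j)$ goes to $t$ and costs $f(i,j)$. Every other pair $(i,j)$ has

- a *work arc* to $(i+1,j+1)$ of cost $\delta f(i,j)$, and
- if its surplus is at least $\theta$, an *idle arc* to $(i+1,j)$ of cost $0$.

By backward induction, $d=f$ and the work arcs are optimal. When both arcs are present, both have perceived cost $(\beta+(1-\beta)\delta)f(i,j)$, and we let the agent work with probability $q$. So the model is $q$-hesitant, and $d(s)=1$.

Since $\ln(1+u)\ge u-u^2$ for $u\ge-\frac12$ and $j\le\theta i+2H$, every pair satisfies

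$$
\ln f(i,j)\ \ge\ \frac{\delta}{\beta}\big((1-\beta-\theta)i-2H\big)-\frac{i\delta^2}{\kappa^2}. \tag{1}
$$

Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables of mean $q$. In step $i$ the agent works if $\xi_i=1$ or if he is *forced* to, having no idle arc. Put $S_i=\sum_{l\le i}(\xi_l-\theta)$. Let $\mathcal E$ be the event that $S_{i'}-S_i\le H-1$ for all $0\le i\le i'\le T$.

**Lemma 1.** *On $\mathcal E$, the agent reaches day $T$. He works at least $\theta T$ times in total, and at least $\theta(T-i)-H$ times after day $i$.*

*Proof.* The surplus is less than $1$ at the start and after every forced step. Between forced steps it has the same increments as $S_i$. Hence on $\mathcal E$ it stays in $[0,H]$, which gives all three claims. ∎

**Theorem 1.** *There is $c=c(\kappa,\tau)>0$ with the following property. For all $\beta,q\in[\kappa,1-\kappa]$ and $n\ge2$, some $q$-hesitant model with bias $\beta$, at most $n$ vertices, and out-degree at most two satisfies*

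$$
\Pr\big(X_\beta\ge c\,B(n,\varepsilon)\,e^{c\,g(n,\varepsilon)}\big)\ge1-\tau,\qquad \varepsilon=1-\beta-q.
$$

*Proof.* Write $B=B(n,\varepsilon)$ and let $\lambda_0$ be a large constant.

*Case 1: $\lambda\le\lambda_0$.* It suffices to obtain $X_\beta=\Omega(B)$. Put $K=2/\sqrt\tau$. If $B<5K$, a single arc $st$ will do. Otherwise take

$$
\theta=q,\qquad T=\big\lfloor (B/(5K))^2\big\rfloor,\qquad H=K\sqrt T,\qquad \frac{\kappa}{4H}\le\delta\le\frac{\kappa}{2H}.
$$

Then $5TH\le B^3\le n$. The increments of $S_i$ have mean zero and variance at most $\frac14$. By Kolmogorov's inequality,

$$
\Pr(\text{not }\mathcal E)\le\Pr\Big(\max_{i\le T}|S_i|>H/4\Big)\le 4T/H^2=\tau .
$$

We have $\varepsilon\ge-1/B$ and $T/B\le\sqrt T\le H$, so (1) gives $\ln f\ge-2$ at every pair. On $\mathcal E$, the agent pays at least $qT\delta e^{-2}=\Omega(\sqrt T)=\Omega(B)$.

*Case 2: $\lambda>\lambda_0$.* Now $\varepsilon>0$. Take

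$$
\theta=q+\frac\varepsilon2,\qquad H=\frac{5\ln\lambda}{\varepsilon},\qquad T=\Big\lfloor\frac n{5H}\Big\rfloor,\qquad \frac{\kappa^2\varepsilon}8\le\delta\le\frac{\kappa^2\varepsilon}4 .
$$

Then $\varepsilon^2T=\Theta(\lambda/\ln\lambda)$.

Let $N=\lceil\varepsilon^{-2}\rceil$. Suppose that $\mathcal E$ fails for $i\le i'$, and let $i_0$ be the largest multiple of $N$ not exceeding $i$. Since $H-1\ge4\ln\lambda/\varepsilon$, we have

$$
e^{\varepsilon(S_{i'}-S_{i_0})}>\lambda^2\quad\text{or}\quad e^{-\varepsilon(S_i-S_{i_0})}>\lambda^2 .
$$

Hoeffding's lemma [6] gives $\mathbf E\,e^{u(\xi_l-\theta)}\le e^{-u\varepsilon/2+u^2/8}$ for all real $u$. For fixed $i_0$, the first expression is therefore a supermartingale in $i'$ starting at $1$. The second is a submartingale in $i$, because $\mathbf E\xi_l<\theta$, and its mean after $N$ steps is at most $e^{5N\varepsilon^2/8}<4$. By the maximal inequalities, they exceed $\lambda^2$ with probabilities at most $\lambda^{-2}$ and $4\lambda^{-2}$. There are at most $\varepsilon^2T+1\le\lambda$ choices of $i_0$, so

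$$
\Pr(\text{not }\mathcal E)\le5/\lambda\le\tau. \tag{2}
$$

By (1), $\ln f(i,j)\ge\kappa^2\varepsilon^2i/32-2\ln\lambda$, which is $\Omega(\lambda/\ln\lambda)$ for $i\ge\lfloor T/2\rfloor$. On $\mathcal E$, the agent works at least $\kappa T/2-H\ge\varepsilon^{-2}$ times after day $\lfloor T/2\rfloor$. Hence he pays at least

$$
\varepsilon^{-2}\delta\, e^{\Omega(\lambda/\ln\lambda)}\ \ge\ \frac{\kappa^2}{8}\,n^{1/3}\lambda^{-1/3}e^{\Omega(\lambda/\ln\lambda)}\ =\ n^{1/3}e^{\Omega(\lambda/\ln\lambda)}. \qquad ∎
$$

## 3 Bounding the cost of irrationality

In this section we prove the matching upper bound. We view the remaining distance $d$ as the fortune of a gambler, who loses his stake whenever the agent acts optimally.

**Definition 2.** A *$(\kappa,\eta)$-walk* is a Markov chain that follows the arcs of $G$ until it reaches $t$, together with *stakes* $x(v)\in[0,d(v)]$. For a step from $v$ to $u$, with $x=x(v)$ and $\Delta=d(u)-d(v)$, we require

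$$
w(vu)\le x,\qquad -x\le\Delta\le(1/\kappa-1)x,\qquad \Pr(\Delta=-x)\ge\kappa,\qquad \mathbf E\Delta\le\eta x .
$$

In particular, one step multiplies $d$ by at most $1/\kappa$.

**Lemma 2.** *Suppose that an arc of cost $x$ leaving $v$ is both perceived and optimal. Then every perceived arc $vu$ satisfies $w(vu)\le x$ and $-x\le d(u)-d(v)\le(1/\beta-1)x$. If $\beta,q\in[\kappa,1-\kappa]$, the agent of a $q$-hesitant model performs a $(\kappa,\varepsilon/\beta)$-walk, where $\varepsilon=1-\beta-q$.*

*Proof.* A perceived arc of cost $w$ satisfies $w+\beta d(u)=x+\beta(d(v)-x)$. That is,

$$
\Delta=-x+(x-w)/\beta .
$$

The inequality $w+\Delta\ge0$ now gives $w\le x$, with equality exactly for optimal arcs. The bounds on $\Delta$ follow from $0\le w\le x$. In a $q$-hesitant model, $\Delta=-x$ with probability at least $q$, and so $\mathbf E\Delta\le-x+(1-q)x/\beta=\varepsilon x/\beta$. ∎

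The next two lemmas use acyclicity in the same way. Fix $h>0$ and stop the walk when it reaches $t$ or a vertex with $d\ge h$. Call all other vertices *active*. Put a unit mass on the starting vertex and *sweep* through the active vertices in topological order, moving the mass of each to its out-neighbors according to the transition probabilities. The mass $\mu(v)$ moved from $v$ is the probability that the stopped walk visits $v$. After at most $n$ moves, the mass is distributed as the last vertex of the stopped walk.

**Lemma 3.** *Let $\eta\ge0$ and $h>d(s)$. The expected sum of the stakes of a $(\kappa,\eta)$-walk from $s$, up to the stop, is $O\big(h(n^{1/3}+\eta^2n)\big)$.*

*Proof.* Rescale so that $h=\kappa$. Then the stopped walk sees only values $d\in[0,1]$. Write $\bar\Delta=\mathbf E\Delta$, and let $Q=\sum\mu x$ be the quantity to be bounded. Sums involving $\mu$ run over active vertices.

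For the current mass distribution $m$, consider the mean, the second moment, and the spread:

$$
\sum_u m(u)d(u),\qquad \sum_u m(u)d(u)^2,\qquad \sum_{u,u'}m(u)m(u')\,|d(u)-d(u')| .
$$

All three stay in $[0,1]$. We examine how the move from a vertex $v$ changes them.

The mean changes by $\mu\bar\Delta$, so $\sum\mu\bar\Delta\ge-1$. Since $|\bar\Delta|\le2\eta x-\bar\Delta$, we get

$$
\sum\mu|\bar\Delta|\le1+2\eta Q.
$$

The second moment changes by $\mu(2d\bar\Delta+\mathbf E\Delta^2)\ge\kappa\mu x^2-2\mu|\bar\Delta|$.

For the spread, let $\Delta'$ be an independent copy of $\Delta$. Pairs with both members at $v$ have mass $\mu^2$. Their mean distance grows from $0$ to

$$
\mathbf E|\Delta-\Delta'|\ge\mathbf E|\Delta-\bar\Delta|\ge\kappa x-|\bar\Delta|.
$$

Pairs with exactly one member at $v$ have mass $2\mu(1-\mu)$. By Jensen's inequality, their mean distance drops by at most $|\bar\Delta|$. So the spread changes by at least $\kappa\mu^2x-2\mu|\bar\Delta|$.

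Summing over the sweep, both $\sum\mu x^2$ and $\sum\mu^2x$ are at most $(3+4\eta Q)/\kappa$. By Hölder's inequality,

$$
Q^3=\Big(\sum(\mu x^2)^{1/3}(\mu^2x)^{1/3}\Big)^3\le n\,(3+4\eta Q)^2/\kappa^2 .
$$

If $\eta Q\le1$, this gives $Q^3\le49n/\kappa^2$. Otherwise it gives $Q\le49\eta^2n/\kappa^2$. ∎

It remains to bound how high the walk climbs. The next lemma says that pushing it reliably past a level takes many vertices, where vertices far below the level count for little. Put

$$
N(h)=\sum_{v:\ d(v)<h}\sqrt{d(v)/h}.
$$

**Lemma 4.** *There is $C_0=C_0(\kappa)$ such that, for every $\eta>0$, a $(\kappa,\eta)$-walk started at a vertex with $d\le h/4$ keeps $d<h$ throughout with probability at least $\frac14\exp(-C_0\eta^3N(h))$.*

*Proof.* First suppose that $\eta\ge\kappa/7$. No vertex is visited twice, so we may sample the step from each vertex independently in advance. At most $N(h)/\sqrt\kappa$ vertices have $\kappa h\le d<h$. If all of them choose $\Delta=-x$, the walk stays below $h$. This has probability at least $\kappa^{N(h)/\sqrt\kappa}$, which suffices.

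Now let $\eta<\kappa/7$. Put $z(v)=\sqrt{d(v)/h}$ and $y(v)=\max\{0,1-z(v)\}$.

*One step.* Fix an active vertex $v$. If its stake is zero, a step from it does not change $y$, so assume $\sigma=x/d>0$. Let $Y$ be the value of $y$ at the next vertex. With probability at least $\kappa$ we have $Y=y+r$, where

$$
r=z\big(1-\sqrt{1-\sigma}\big)\in[z\sigma/2,\ z\sigma].
$$

For $-1\le u\le1/\kappa-1$ we have $1+u/2-\sqrt{1+u}=\frac12(\sqrt{1+u}-1)^2\ge\kappa u^2/8$. Taking $u=\Delta/d$ gives

$$
y-\mathbf EY\le z\big(\eta\sigma/2-\kappa^2\sigma^2/8\big).
$$

Thus $D=\max\{0,y-\mathbf EY\}$ satisfies

$$
D\le\eta r,\qquad\text{and}\qquad D>0\ \Longrightarrow\ r\le4\eta z/\kappa^2. \tag{3}
$$

*The potential.* For $a,b\in[0,1]$ define

$$
L(a,b)=4a^2b^2-\min\{a,b\}^3\max\{a,b\}\ \ge\ 3a^2b^2 .
$$

As a function of $a$, it equals $4a^2b^2-a^3b$ for $a\le b$ and $4a^2b^2-ab^3$ for $a\ge b$. On both pieces the first derivative lies in $[0,8ab^2]$ and the second derivative is at least $2b^2$. At $a=b$ the first derivative jumps up by $2b^3$. Expanding around $a=y$ with the left derivative, we obtain

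$$
\mathbf E\,L(Y,b)-L(y,b)\ \ge\ b^2(\kappa r^2-8yD)+2\kappa y^3r\cdot\mathbf 1[b=y]. \tag{4}
$$

For mass distributions $m_1,m_2$ write $\langle m_1,m_2\rangle=\sum_{u,u'}m_1(u)m_2(u')L(y(u),y(u'))$. Let $m$ be the distribution just before the sweep moves the mass $\mu$ from $v$. Put $\Psi=\langle m,m\rangle$ and $Z=\sum_u m(u)y(u)^2$, so that $3Z^2\le\Psi$. Primes denote values after the move. By (4),

$$
\Psi'-\Psi=\langle m'-m,\ m+m'\rangle\ \ge\ \mu(\kappa r^2-8yD)(Z+Z')+2\kappa\mu^2y^3r .
$$

Suppose that $\Psi'<\Psi$. Then $\kappa r^2<8yD$, so (3) gives both $r\le8\eta y/\kappa$ and $r\le4\eta z/\kappa^2$. Use the first bound if $z\ge\frac12$ and the second if $y\ge\frac12$. In either case $r/y\le16\eta z/\kappa^2$. Also $Z+Z'\le2\sqrt{\Psi/3}$. Maximizing a quadratic in $\mu$, we get

$$
\Psi-\Psi'\le16\mu y\eta r\sqrt{\Psi/3}-2\kappa\mu^2y^3r\le\frac{32\eta^2r}{3\kappa y}\,\Psi\le\frac{171\,\eta^3z}{\kappa^3}\,\Psi .
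$$

The last coefficient is at most $\frac12$, because $\eta<\kappa/7$. Hence every move satisfies $\Psi'\ge\Psi\exp(-342\,\eta^3z(v)/\kappa^3)$.

At the start $y\ge\frac12$, so $\Psi\ge3/16$. At the end all mass is at $t$, where $y=1$, or at vertices with $y=0$. So finally $\Psi=3P^2$, where $P$ is the probability in the statement. Therefore $P\ge\frac14\exp(-171\,\eta^3N(h)/\kappa^3)$. ∎

**Theorem 2.** *There is $C=C(\kappa,\tau)$ such that the following hold on every graph with at most $n$ vertices.*

*(a) A $(\kappa,\eta)$-walk from $s$ costs at most $C\,B(n,\eta)\,e^{C g(n,\eta)}\,d(s)$ with probability at least $1-\tau$.*

*(b) If $\beta,q\in[\kappa,1-\kappa]$, every $q$-hesitant model satisfies*

$$
\Pr\big(X_\beta\le C\,B(n,\varepsilon)\,e^{C g(n,\varepsilon)}\big)\ge1-\tau,\qquad\varepsilon=1-\beta-q.
$$

*Proof.* Normalize $d(s)=1$. The cost of the walk is at most the sum of its stakes.

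Let $\eta\le0$. Then $d$ is a nonnegative supermartingale, so it reaches $h=2/\tau$ with probability at most $\tau/2$. The walk is also a $(\kappa,0)$-walk. Lemma 3 and Markov's inequality give cost $O(n^{1/3})$ with probability at least $1-\tau$. If $\eta<0$, then moreover $-1=\mathbf E\sum\Delta\le\eta\,\mathbf E\sum x$, where the sums run along the whole walk. So the expected cost is at most $1/|\eta|$, and Markov's inequality applies again. The better of the two bounds gives (a).

Let $\eta>0$, and write $\lambda=\eta^3n$ and $g=g(n,\eta)$. Put $h_j=(4/\kappa)^j$. When the walk first has $d\ge h_{j-1}$, it has $d\le h_j/4$. Each vertex contributes to $\sum_jN(h_j)$ a geometric series of sum at most $2$. By Lemma 4, the Markov property, and convexity,

$$
\Pr(\max d\ge h_k)\le\prod_{j=1}^k\Big(1-\tfrac14e^{-C_0\eta^3N(h_j)}\Big)\le\exp\Big(-\frac k4\,e^{-2C_0\lambda/k}\Big).
$$

Take $k=\lceil K(1+g)\rceil$ with $K\ge4C_0$. Then $2C_0\lambda/k\le\frac12\ln(2+\lambda)$, and the right side is at most

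$$
\exp\Big(-\frac K4\cdot\frac{1+g}{\sqrt{2+\lambda}}\Big).
$$

The last fraction is bounded away from zero over all $\lambda\ge0$. So this probability is at most $\tau/2$ for a large constant $K$. By Lemma 3 with $h=h_k$ and Markov's inequality, the cost is $O\big(h_k\,n^{1/3}(1+\lambda^{2/3})\big)$ with probability at least $1-\tau$. Since $h_k=e^{O(1+g)}$ and $1+\lambda^{2/3}=O(e^g)$, this proves (a).

For (b), apply Lemma 2 with $\eta=\varepsilon/\beta$, and note that $B(n,\eta)\le B(n,\varepsilon)$ and $g(n,\eta)\le\kappa^{-3}g(n,\varepsilon)$. ∎

## 4 Ties of arbitrary size

An agent with no preferences chooses uniformly among the perceived arcs. The optimal arc can then be hidden among many bad ones, and Theorem 2 no longer applies. However, a large tie makes the agent jump over many vertices, which he can never visit again. We show that this compensates for the smaller chance of acting optimally.

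**Theorem 3.** *Fix $\beta\in(0,1)$. Consider models with at most $n$ vertices in which every $v\ne t$ has a perceived arc that is optimal, and $p$ is uniform on the perceived arcs leaving each vertex. There are $c,C>0$, depending only on $\beta$, such that for large $n$:*

*(a) every such model has $X_\beta\le e^{Cn/\ln n}$ with probability at least $1-e^{-n^{1/3}}$;*

*(b) some such model has $X_\beta\ge e^{cn/\ln n}$ with probability $1-O(1/n)$.*

We start with a replacement for Lemma 4.

**Lemma 5.** *For every model as in Theorem 3 there is a function $R(h)\ge0$, with $\int_0^\infty R(h)\,\frac{dh}h\le3Kn$ and $K=K(\beta)$, that has the following property. Started at any vertex with $d\le h$, the agent keeps $d<h\ln n$ throughout with probability at least $e^{-e-R(h)}-e^{-n}$.*

*Proof.* Let $x(v)$ be as in Lemma 2. Call a perceived arc $vu$ *low* if $d(u)\le d(v)-x(v)/2$, and *high* otherwise. The optimal perceived arc is low. Put $\ell(v)=1$ if at least half of the perceived arcs leaving $v$ are low. Otherwise let $\ell(v)$ be the natural logarithm of the number of perceived arcs leaving $v$. In both cases the agent takes a low arc with probability at least $e^{-\ell}$.

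Let $A=2/\beta$. For $h>0$, define at each vertex

$$
\rho=\frac dh,\qquad \xi=\frac x{2h},\qquad \alpha=e^\rho-e^{\rho-\xi},\qquad \gamma=e^{\rho+A\xi}-e^\rho .
$$

A low arc decreases $e^\rho$ by at least $\alpha$. By Lemma 2, no perceived arc increases it by more than $\gamma$. We have $\gamma\le A\xi e^{\rho+A\xi}\le Ae^{(A+1)\xi}\alpha$.

If $\alpha<\ell$, then $e^\xi-1\le\alpha<\ell$. If moreover $\ell\le\rho$, then $1-e^{-\xi}<\ell e^{-\ell}\le1/e$, so $\xi<1$. Hence

$$
\alpha<\ell\ \Longrightarrow\ \gamma\le A(1+\ell)^{A+2},\qquad\quad \alpha<\ell\le\rho\ \Longrightarrow\ \gamma\le Ae^{A+1}\alpha. \tag{5}
$$

Choose $\ell_0\ge2$ so that

$$
\frac{\beta e^\ell}{5\ell}\ge A(1+\ell)^{A+2}+\ln4\qquad\text{for all }\ell\ge\ell_0, \tag{6}
$$

and put $K=A\ell_0^2e^{(A+1)\ell_0}$. Vertices with $d=0$ get *credit* $0$. Every other vertex gets the credit

$$
K\min\{\rho,1/\rho\}+K\alpha\cdot\mathbf 1[\alpha<\ell\le\rho].
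$$

Let $R(h)$ be the sum of all credits.

For a fixed vertex, integrating against $dh/h$ is the same as integrating against $d\rho/\rho$. The first term of the credit integrates to $2K$. In the second, $\ell$ and $\xi/\rho$ are constant, so $\alpha=e^\rho(1-e^{-\xi})$ satisfies $d\alpha/d\rho\ge\alpha$. That term therefore integrates to at most $\frac K\ell\int_{\alpha<\ell}d\alpha\le K$. This proves the bound on the integral.

Now fix $h$ and a topological order. Let $R_v$ be the total credit of $v$ and all later vertices, and put

$$
\Phi(v)=\exp\big(-e^{\rho(v)}-R_v\big).
$$

We claim that $\Phi$ is a submartingale along the walk. A step from $v$ decreases $R_v$ by the credit of $v$ and of all vertices jumped over. At least one of the following cases holds at $v$.

1. *$\alpha\ge\ell$.* A low arc is taken with probability at least $e^{-\ell}$, and it multiplies $\Phi$ by at least $e^\alpha$.

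2. *$\alpha<\ell\le\rho$.* By (5), the credit of $v$ is at least $\gamma$. So no step decreases $\Phi$.

3. *$\rho\le\ell_0$.* Here $\gamma\le A\rho e^{(A+1)\ell_0}=K\rho/\ell_0^2$, which is at most the credit of $v$. Again no step decreases $\Phi$.

4. *$\alpha<\ell$ and $\ell_0<\rho<\ell$.* Then $v$ has $e^\ell>5$ perceived arcs, and more than half of them are high. The heads $u$ of the high arcs are distinct and satisfy $1<\rho/2<\rho(u)\le\ell/\beta$. So each has credit at least $\beta/\ell$. With probability at least $\frac14$ the agent moves into the later half of these heads, rounded up, and jumps over at least $e^\ell/5$ others. By (5) and (6), this multiplies $\Phi$ by at least $4$.

In every case the mean of $\Phi$ does not decrease, which proves the claim.

Stop the walk at $t$ or when $\rho\ge\ln n$. Initially $\Phi\ge e^{-e-R(h)}$. At the end $\Phi\le1$ in the first case and $\Phi\le e^{-n}$ in the second. The lemma follows by optional stopping. ∎

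*Proof of Theorem 3.* (a) Normalize $d(s)=1$. Call $h$ *good* if $R(h)\le\frac12\ln n$, and put $k=12Kn/\ln n$. By Lemma 5, the values of $\ln h\in[0,k]$ with $h$ good have measure at least $k/2$.

Cut $[0,k]$ into intervals of length $\ln n$. At least $k/(2\ln n)$ of them contain such a value, and at least half of these have indices of the same parity. So there are good values $h_1,\dots,h_J\in[1,e^k]$ with $h_{j+1}\ge nh_j$ and $J\ge3Kn/\ln^2n$.

The agent starts with $d\le h_1$. When he first has $d\ge h_j\ln n$, he has $d\le h_j\ln n/\beta\le h_{j+1}$. By Lemma 5, given that he has reached the earlier levels, he fails to reach the level $h_j\ln n$ with probability at least $1/(20\sqrt n)$. Therefore, for large $n$,

$$
\Pr\big(\max d\ge e^k\ln n\big)\le\exp\Big(-\frac{J}{20\sqrt n}\Big)\le e^{-n^{1/3}} .
$$

Every step costs at most the current value of $d$, so $X_\beta\le n\max d$. This proves (a).

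(b) Fix an integer $r>1/(1-\beta)$ and put $q=1/r$, so that $\varepsilon$ is a positive constant. Take the model from Case 2 of Theorem 1 with at most $\lfloor n/r\rfloor$ vertices. Replace every idle arc by $r-1$ paths, each consisting of two arcs of cost zero. The new graph has at most $n$ vertices, and the uniform rule on it gives the same distribution of $X_\beta$. The claim follows from (2) and the cost estimate in Case 2. ∎

## 5 Variable present bias

In the model of Gravin et al. [5], the agent draws a bias $b\ge1$ from a distribution $F$ independently at every step. He then takes an arc $vu$ minimizing $b\,w(vu)+d(u)$. We let him break ties in favor of the cheaper arc, and break remaining ties by a fixed order. Put

$$
z(F)=\sup_{r>1}\ r\Pr(b\ge r).
$$

If the agent is sometimes unbiased, he sometimes takes an optimal arc, whatever the graph is. So no assumption on the graph is needed.

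**Theorem 4.** *Fix a distribution $F$ on a bounded interval $[1,b_{\max}]$ with $\Pr(b=1)>0$. Over all task graphs with at most $n$ vertices, the worst-case median of the agent's cost divided by $d(s)$ is*

$$
\Theta(1)\ \text{ if } z(F)<1,\qquad \Theta(n^{1/3})\ \text{ if } z(F)=1,\qquad e^{\Theta(n/\log n)}\ \text{ if } z(F)>1 .
$$

*The same holds for every fixed quantile.*

*Proof.* Fix a vertex $v\neq t$, and let $x$ be the cost of the arc taken when $b=1$. This arc is optimal. For any arc $vu$ put $y=x-w(vu)$ and $P=d(u)-d(v)+x$. The agent maximizes $by-P$, and at $b=1$ he obtains $y=P=0$.

As $b$ grows, the chosen value of $y$ increases by amounts $y_i>0$ at finitely many thresholds $r_i>1$, with $\sum_iy_i\le x$. At each threshold the agent is indifferent between the old and the new arc, so $P$ increases there by $r_iy_i$. By the tie-breaking rule, the chosen arc satisfies

$$
\Delta+x=P=\sum_ir_iy_i\,\mathbf 1[b\ge r_i].
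$$

Hence $w(vu)\le x$, $\ -x\le\Delta\le(b_{\max}-1)x$, and $\mathbf E\Delta\le(z(F)-1)x$. The agent thus performs a $(\kappa,z(F)-1)$-walk with $\kappa=\min\{\frac12,\,1/b_{\max},\,\Pr(b=1)\}$. Theorem 2(a) gives the upper bounds.

For $z(F)<1$ the lower bound is trivial, so let $z(F)\ge1$. The function $r\Pr(b\ge r)$ is upper semicontinuous, vanishes beyond $b_{\max}$, and tends to $\Pr(b>1)<1$ as $r$ decreases to $1$. So it attains the value $z(F)$ at some $r>1$. Put $\beta=1/r$ and $q=\Pr(b<r)\in(0,1)$.

On the graphs of Section 2, an agent who has a choice takes the idle arc exactly when $b\ge r$. He therefore moves as the $q$-hesitant agent does. Here $\varepsilon=(z(F)-1)/r$, and Theorem 1 gives the lower bounds. ∎

## 6 Conclusion

We determined how large the cost of irrationality typically can be when an optimal action always has a fixed chance of being chosen. Two questions remain open.

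The first concerns constants. For fixed $\beta+q<1$, the logarithm of the worst-case median is $\Theta(n/\log n)$, but our upper and lower constants differ. Does its ratio to $n/\ln n$ converge, and to what function of $\beta$ and $q$?

The second concerns agents who are never exactly unbiased. Theorem 4 does not cover, for example, a bias drawn uniformly from $[1,2]$. There $z(F)=1$, but the supremum is approached only as $r\to1$. What is the order of the worst-case median in this case?
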